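# Multi-step Inertia of Arbitrary Size with Line Search: Convergence and a Sharp Threshold for the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The methods AMIGls and AMIPGMls of Wang and Shao combine the last $m$ displacements with weights $1,q,\dots,q^{m-1}$. They limit the length of the resulting inertial term and test for descent, but they do not keep the inertial coefficients below one. We ask whether these safeguards suffice on convex problems, and show that the answer depends on $q$. For $q\le1$, with any bounded coefficients chosen by any rule, the iterates converge weakly in a Hilbert space. The objective gap is $o(1/k)$ and satisfies an $O(1/k)$ bound with a dimension-free constant. For every $q>1$, $m\ge2$ and $\delta\in(0,1)$, we construct a smooth convex function with a minimizer and a run that passes both safeguards, escapes to infinity, and has objective gap of order $k^{-\delta}$.

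**Keywords:** Convex optimization, Multi-step inertial method, Line search, Weak convergence, Complexity analysis

## 1 Introduction

Inertia is one of the cheapest ways to improve a first-order method, and in practice its strength is often chosen adaptively under a line search. We study this combination for the problem

$$\min_{x\in\mathcal H}F(x):=f(x)+h(x),\tag{1}$$

where $\mathcal H$ is a real Hilbert space, $f$ is smooth and convex, and $h$ is proper, lower semicontinuous and convex.

Without inertia, the gradient method with an Armijo-type rule has convergent iterates [6] and objective gap $o(1/k)$ [12]. Multi-step inertial methods, which go back to Polyak [15], take the form

$$x^{k+1}=\operatorname{prox}_{\gamma_kh}\Big(x^k-\gamma_k\nabla f(x^k)+\sum_{j=1}^m\beta_{k,j}d^{k+1-j}\Big),\qquad d^k:=x^k-x^{k-1}.\tag{2}$$

The standard convergence argument is due to Alvarez and Attouch [1]. For $m=1$, the increments $p_k$ of the squared distance to a minimizer satisfy $p_{k+1}\le\beta_{k,1}p_k$ up to summable errors, and the coefficients are restricted so that this recursion is stable. The condition $\sup_k\beta_{k,1}<1$ is used in [1, 11, 14]. For Nesterov-type methods, coefficients that approach one in a controlled way are treated in [2, 5, 7, 10]. Longer memory is covered in [8] under stability conditions on the coefficient array. It is also covered in [13] for small coefficients, assuming bounded iterates and the Kurdyka–Łojasiewicz property.

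Wang and Shao [17] control the inertia differently. They take $\beta_{k,j}=\omega_kq^{j-1}$, shorten the inertial term to a fraction of the gradient step, and backtrack until the objective decreases sufficiently. They prove an $O(\epsilon^{-2})$ stationarity bound for nonconvex problems. Two features of this design are left unexplained. First, the coefficients may vary abruptly and may sum to more than one. The two-step setting in their experiments permits the sum $1.52$. Second, the restriction $q<1$ is never used in their proofs.

We therefore ask: *can a descent test replace the stability condition on the inertial coefficients, and does the value of $q$ matter?* Both answers are affirmative.

- If the coefficients are bounded, nonnegative and nonincreasing in $j$, sufficient decrease alone gives weak convergence and $F(x^k)-\min F\le C\operatorname{dist}(x^0,\arg\min F)^2/k$ (Theorem 3.1). No coercivity or Kurdyka–Łojasiewicz property is needed, and $C$ does not depend on the dimension. To our knowledge, this is new even for $m=1$ and $h=0$.
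- For every $q>1$ and $m\ge2$, boundedness can fail, and so can any given polynomial rate (Theorem 4.1). Thus $q=1$ is the exact threshold.

We start from the recursion of [1], which is now unstable. The new step is to apply it both to a minimizer and to a *future iterate*, and to compare the two. This shows that, while the method moves away from a minimizer, the objective decrease grows superlinearly with the number of steps. Such phases are therefore short.

Section 2 collects the tools. Section 3 proves convergence, Section 4 constructs the counterexample, and Section 5 concludes.

## 2 Notations and Preliminaries

We write $t_+=\max\{t,0\}$, and $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. The proximal gradient mapping is

$$G_\gamma(x)=\gamma^{-1}\big(x-\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x))\big).$$

Every sequence starts at a point $x^0\in\operatorname{dom}h$, and $x^k=x^0$ for $k<0$. We put $s_k=\|d^k\|$ and $F_k=F(x^k)$. The following three facts are known.

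**Lemma 2.1** *Let $f$ and $h$ be as in (1), with $\nabla f$ being $L$-Lipschitz. Let $x^+=\operatorname{prox}_{\gamma h}(x-\gamma\nabla f(x)+\xi)$ and $d=x^+-x$. Then, for all $y\in\operatorname{dom}h$,*

$$\gamma\big(F(x^+)-F(y)\big)\le\langle\xi-d,x^+-y\rangle+\tfrac{\gamma L}{2}\|d\|^2.\tag{3}$$

*Proof* The descent lemma and convexity give $f(x^+)\le f(y)+\langle\nabla f(x),x^+-y\rangle+\frac L2\|d\|^2$. Add the subgradient inequality for $(\xi-d)/\gamma-\nabla f(x)\in\partial h(x^+)$. □

**Lemma 2.2** (Opial, see [4]) *Let $\emptyset\ne S\subseteq\mathcal H$. Suppose that $\|x^k-y\|$ converges for each $y\in S$ and that all weak sequential cluster points of $\{x^k\}$ lie in $S$. Then $\{x^k\}$ converges weakly to a point of $S$.*

**Lemma 2.3** ([3]; see [16] for finite families) *Let $L>0$, and let $(x^i,g^i,f_i)_{i\in I}$ be any family in $\mathcal H\times\mathcal H\times\mathbb R$ such that*

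$$f_j-f_i-\langle g^i,x^j-x^i\rangle\ge\tfrac1{2L}\|g^j-g^i\|^2\qquad(i,j\in I).$$

*Then there is a convex $f:\mathcal H\to\mathbb R$ with $L$-Lipschitz gradient such that $f(x^i)=f_i$ and $\nabla f(x^i)=g^i$ for all $i$.*

## 3 Nonincreasing Weights and Convergence Analysis

Throughout this section, problem (1) satisfies the following assumption.

**Assumption 3.1** *The function $f$ is convex with $L$-Lipschitz gradient, and $h$ is proper, lower semicontinuous and convex. The set $S=\arg\min F$ is nonempty, and $F^*=\min F$.*

Algorithm 1 keeps the inertial term and the two safeguards of [17], and leaves the rule for choosing the parameters free.

> **Algorithm 1** Safeguarded multi-step inertial method
>
> Fix $m\ge1$, $q\ge0$, $\omega_{\max}>0$, $\theta\in[0,1)$, $\sigma\in(0,1-\theta)$ and $0<\gamma_{\min}\le\gamma_{\max}$.
>
> For $k=0,1,\dots$, choose $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$ and $\omega_k\in[0,\omega_{\max}]$ such that
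> $$\xi^k=\omega_k\sum_{j=1}^mq^{j-1}d^{k+1-j},\qquad x^{k+1}=\operatorname{prox}_{\gamma_kh}\big(x^k-\gamma_k\nabla f(x^k)+\xi^k\big)$$
> satisfy
> $$\|\xi^k\|\le\theta\gamma_k\|G_{\gamma_k}(x^k)\|,\tag{4}$$
> $$F_{k+1}\le F_k-\sigma\gamma_k\|G_{\gamma_k}(x^k)\|^2.\tag{5}$$

We first check that backtracking produces such steps. The next lemma also removes the restriction $\theta<\sqrt5-2$ of [17, Lemma 4.2].

**Lemma 3.1** *If a trial step satisfies (4), then $s_{k+1}\le(1+\theta)\gamma_k\|G_{\gamma_k}(x^k)\|$. It also satisfies (5) whenever*

$$\gamma_k\le\bar\gamma:=\frac{2(1-\theta-\sigma)}{L(1+\theta)^2}.$$

*Proof* Write $d=d^{k+1}$, $\xi=\xi^k$ and $\hat d=-\gamma_kG_{\gamma_k}(x^k)$. Firm nonexpansiveness of the proximal operator gives $\|d-\hat d-\xi/2\|\le\|\xi\|/2$. Hence $\|d\|\le(1+\theta)\|\hat d\|$ and $\|d-\xi/2\|\ge\|\hat d\|-\|\xi\|/2\ge0$. It follows that

$$\langle d,d-\xi\rangle=\|d-\xi/2\|^2-\|\xi\|^2/4\ge(1-\theta)\|\hat d\|^2.$$

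Now apply (3) with $y=x^k$. □

AMIGls and AMIPGMls start each search at a stepsize between $\min\{\gamma_{\max},c/L_{\max}\}$ and $\gamma_{\max}$, where $c$ and $L_{\max}$ are fixed parameters. They enforce (4) at every trial and divide the stepsize by $\tau>1$ until (5) holds. Both are therefore instances of Algorithm 1, with $\gamma_{\min}=\min\{\gamma_{\max},c/L_{\max},\bar\gamma/\tau\}$.

The analysis uses only the following properties.

**Assumption 3.2** *The sequence $\{x^k\}$ satisfies (2) with $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}$. There are $B,a>0$ such that, for all $k\ge0$,*

$$B\ge\beta_{k,1}\ge\dots\ge\beta_{k,m}\ge0,\qquad F_k-F_{k+1}\ge as_{k+1}^2.\tag{6}$$

By Lemma 3.1, Algorithm 1 with $q\le1$ satisfies (6) with $B=\omega_{\max}$ and $a=\sigma/(4\gamma_{\max})$.

Assumption 3.2 is in force from now on. Replacing $(f,h,\gamma_k)$ by $(\gamma_{\min}f,\gamma_{\min}h,\gamma_k/\gamma_{\min})$ does not change the iterates, so we take $\gamma_{\min}=1$ in the lemmas and proofs below. The letter $C$ denotes positive constants that depend only on $m$, $B$, $a\gamma_{\min}$ and $L\gamma_{\max}$. Intervals $[u,v]$ consist of nonnegative integers. For $y\in\mathcal H$, set

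$$\varphi_k(y)=\tfrac12\|x^k-y\|^2,\qquad p_k(y)=\varphi_k(y)-\varphi_{k-1}(y)=\Big\langle d^k,\tfrac{x^k+x^{k-1}}2-y\Big\rangle.\tag{7}$$

**Lemma 3.2** *Let $K=1+\big(1+B(m+1)+L\gamma_{\max}\big)/a$. For $i<j$,*

$$\sum_{l=i+1}^js_l^2\le K(F_i-F_j),\qquad\|x^j-x^i\|^2\le K(j-i)(F_i-F_j).\tag{8}$$

*Moreover, if $F(y)\le F_{k+1}$, then*

$$p_{k+1}(y)\le\sum_{j=1}^m\beta_{k,j}p_{k+1-j}(y)-\big(F_{k+1}-F(y)\big)+K(F_{k-m}-F_{k+1}).\tag{9}$$

*Proof* The bounds (8) follow from (6) and the Cauchy–Schwarz inequality. Put $\Sigma=s_{k+1-m}+\dots+s_{k+1}$. By (7),

$$\langle d^{k+1},x^{k+1}-y\rangle\ge p_{k+1}(y),\qquad\langle d^i,x^{k+1}-y\rangle\le p_i(y)+s_i\Sigma\quad(k+1-m\le i\le k).$$

Inserting these into (3) and using $\gamma_k\ge1$, we obtain

$$F_{k+1}-F(y)\le\sum_{j=1}^m\beta_{k,j}p_{k+1-j}(y)-p_{k+1}(y)+B\Sigma^2+\tfrac12L\gamma_{\max}s_{k+1}^2.$$

Since $a\Sigma^2\le(m+1)(F_{k-m}-F_{k+1})$ and $as_{k+1}^2\le F_{k-m}-F_{k+1}$, this proves (9). □

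**Definition 3.1** *A point $y$ has margin $c>0$ on $[u,v]$ if*

$$p_{k+1}(y)\le\sum_{j=1}^m\beta_{k,j}p_{k+1-j}(y)-c\qquad(u\le k<v).\tag{10}$$

*An index $k$ is a $y$-record if $\varphi_k(y)\le\varphi_{k-l}(y)$ for $l=1,\dots,m$.*

After a record, the distance to $y$ keeps decreasing. Without a record, it must grow. This is the only place where the ordering of the weights is used.

**Lemma 3.3** *Let $y$ have margin $c$ on $[u,v]$.*

(i) *If $k\in[u,v]$ is a $y$-record, then $p_i(y)\le-c$ for $k<i\le v$.*

(ii) *If $[u,v]$ contains no $y$-record, then $\varphi_v(y)\ge\frac{c}{1+B}\big(\frac{v-u}{m}-1\big)$.*

*Proof* We omit $y$ and put $\mu_k=\min_{0\le l\le m}\varphi_{k-l}$. With $\beta_{k,m+1}=0$, summation by parts and (6) give

$$\sum_{j=1}^m\beta_{k,j}p_{k+1-j}=\sum_{l=1}^m(\beta_{k,l}-\beta_{k,l+1})(\varphi_k-\varphi_{k-l})\le B(\varphi_k-\mu_k).$$

Therefore

$$\varphi_{k+1}-\mu_k\le(1+B)(\varphi_k-\mu_k)-c\qquad(u\le k<v).\tag{11}$$

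If $k<v$ is a record, then $\varphi_k=\mu_k$ and so $\varphi_{k+1}\le\mu_k-c$. Thus $p_{k+1}\le-c$, and $k+1$ is again a record. Induction proves (i).

For (ii), we may assume $u<v$. Let $u\le k<v$. Since $k+1$ is not a record, $\varphi_{k+1}>\mu_k$. Hence $\mu_{k+1}\ge\mu_k$, and (11) gives $\varphi_k\ge\mu_k+c/(1+B)$. It follows that

$$\mu_{k+m}=\min_{k\le i\le k+m}\varphi_i\ge\mu_k+\frac c{1+B}\qquad(u\le k,\ k+m<v).$$

Apply this $\lfloor(v-u-1)/m\rfloor\ge(v-u)/m-1$ times, and use $\mu_u\ge0$ and $\varphi_v\ge\mu_v$. □

The coefficients in (10) are the same for all points. We can therefore eliminate them by taking a ratio, as in Sturm comparison arguments.

**Lemma 3.4** *Let $y$ and $z$ have margins $c$ and $e$ on $[u,v]$, and suppose that $[u,v]$ contains no $y$-record. Suppose that, for some $P,\tilde P>0$,*

$$p_k(y)\le P,\qquad e\le-p_k(z)\le\tilde P\qquad(u<k\le v).$$

*Then $(1+c/P)^J\le P\tilde P/(ce)$ for every integer $J\ge0$ with $(J+2)m\le v-u$.*

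*Proof* Let $r_k=p_k(y)_+/|p_k(z)|$ and $\rho_k=\max\{r_{k+1-m},\dots,r_k\}$. For $u+m\le k<v$, applying (10) first to $y$ and then to $z$ gives

$$p_{k+1}(y)+c\le\rho_k\sum_{j=1}^m\beta_{k,j}|p_{k+1-j}(z)|\le\rho_k|p_{k+1}(z)|.\tag{12}$$

If $p_{k+1}(y)>0$, the left side is at least $(1+c/P)p_{k+1}(y)$. Hence $r_{k+1}\le\rho_k/(1+c/P)$ in all cases. Thus $\rho_k$ is nonincreasing and shrinks by a factor of at least $1+c/P$ every $m$ steps.

We have $\rho_{u+m}\le P/e$. If the conclusion failed, then $\rho_k<c/\tilde P$ for $u+(J+1)m\le k\le v$. By (12), the increments $p_{v-m+1}(y),\dots,p_v(y)$ would all be negative. Then $v$ would be a $y$-record, a contradiction. □

The next lemma is the main estimate. The usual descent argument gives it with $\nu=0$, which is not enough for boundedness.

**Lemma 3.5** *There is $\nu\in(0,1)$, depending only on $m$, $B$ and $K$, with the following property. Let $\Delta>0$ and $\Lambda\ge1$. Suppose that $y$ has margin $\Delta/2$ on $[u,v]$, that $[u,v]$ contains no $y$-record, and that*

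$$F_u-F_v\le\Delta,\qquad\|x^k-y\|^2\le\Lambda\Delta\quad(u\le k\le v).$$

*Then $v-u\le C\Lambda^{1-\nu}$.*

*Proof* For $1\le M\le v-u$, let

$$E(M)=\min\{F_k-F_{k+M}:u\le k\le v-M\}.$$

*Step 1: a linear lower bound.* By (7), $|p_k(y)|\le\sqrt{\Lambda\Delta}\,s_k$ for $u<k\le v$. For $u+m\le k<v$, inequality (10) then yields

$$\Delta/2\le(1+B)\sqrt{\Lambda\Delta}\,(s_{k+1-m}+\dots+s_{k+1}).$$

Squaring and using (8), we find $E(m+1)\ge\Delta/(C\Lambda)$. Adding over disjoint windows gives

$$E(M)\ge\frac{M\Delta}{C\Lambda}\qquad(m+1\le M\le v-u).\tag{13}$$

*Step 2: superlinear growth.* Fix the smallest integers $b$ and $n$ with

$$b\ge4K+1,\qquad n>b+3+Km(1+B)(b+1)^2.$$

Let $M_0=\lceil C_0\Lambda^{2/3}\rceil$, where the constant $C_0\ge4m$ is chosen below. We claim that

$$E(nM)\ge(n+1)E(M)\qquad\text{if }M\ge M_0\text{ and }nM\le v-u.\tag{14}$$

Suppose not, and put $e=E(M)>0$. Then there are indices $t_i=t_0+iM$ in $[u,v]$, $0\le i\le n$, with $F_{t_0}-F_{t_n}<(n+1)e$. On each block $[t_i,t_{i+1}]$ the objective decreases by at least $e$, and hence by less than $2e$. We take the future iterate $z=x^{t_n}$ as a second comparison point.

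Let $t_1\le k<t_{n-b}$. Then $F_{k+1}-F(z)\ge be$. Also $F_{k-m}-F_{k+1}\le4e$, because $[k-m,k+1]$ is covered by two blocks. By (9), $z$ has margin $e$ on $[t_1,t_{n-b}]$. Moreover, (8) gives

$$\varphi_k(z)\le K(b+1)^2Me\qquad(t_{n-b-1}\le k\le t_n).\tag{15}$$

If $[t_1,t_{n-b-1}]$ contained no $z$-record, Lemma 3.3(ii) would give

$$\varphi_{t_{n-b-1}}(z)\ge\frac{(n-b-3)Me}{m(1+B)}.$$

This contradicts (15) by the choice of $n$. So a $z$-record exists there, and Lemma 3.3(i) gives $p_k(z)\le-e$ for $t_{n-b-1}<k\le t_{n-b}$.

For these $k$ we have $s_k^2\le K\min\{2e,\Delta\}$. Hence (7) and (15) imply

$$p_k(y)\le P:=\sqrt{K\Lambda}\,\Delta,\qquad-p_k(z)\le\tilde P:=2K(b+1)\sqrt M\,e.$$

Lemma 3.4, applied to the block $[t_{n-b-1},t_{n-b}]$, now gives

$$\Big(1+\frac1{2\sqrt{K\Lambda}}\Big)^{\lfloor M/m\rfloor-2}\le4K^{3/2}(b+1)\sqrt{\Lambda M}.$$

Since $\Lambda\le M^{3/2}$ and $M\ge4m$, this implies $\exp(M^{1/4}/C)\le CM^{5/4}$, with $C$ independent of $C_0$. For $C_0$ large enough, this is false for all $M\ge C_0$. The claim (14) follows.

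*Step 3: conclusion.* If $v-u<M_0$, then $v-u\le C\Lambda^{2/3}$. Otherwise, let $i\ge0$ be maximal with $n^iM_0\le v-u$. By (13) and (14),

$$\Delta\ge E(n^iM_0)\ge(n+1)^i\frac{M_0\Delta}{C\Lambda}.$$

Thus $(n+1)^i\le C\Lambda^{1/3}$. In both cases $v-u\le C\Lambda^{1-\nu}$ with $\nu=\frac13\big(1-\frac{\log n}{\log(n+1)}\big)$, where in the second case we use $v-u<n^{i+1}M_0$. □

**Theorem 3.1** *Suppose that Assumptions 3.1 and 3.2 hold. There is a constant $C$, depending only on $m$, $B$, $a\gamma_{\min}$ and $L\gamma_{\max}$, such that for every $y\in S$,*

$$\sum_{k=0}^\infty\Big|\|x^{k+1}-y\|-\|x^k-y\|\Big|\le C\|x^0-y\|,\qquad\sum_{k=1}^\infty(F_k-F^*)\le\frac{C\|x^0-y\|^2}{\gamma_{\min}}.\tag{16}$$

*Consequently, $\{x^k\}$ converges weakly to a point of $S$, $F_k-F^*=o(1/k)$, and*

$$F_k-F^*\le\frac{C\operatorname{dist}(x^0,S)^2}{\gamma_{\min}k}\qquad(k\ge1).\tag{17}$$

*Proof* Put $D_k=\|x^k-y\|$ and $\Delta_k=F_k-F^*$. The first step has no inertia. The proximal gradient step fixes $y$ and is $(1+L\gamma_{\max})$-Lipschitz, so $D_1\le CD_0$ and $s_1\le CD_0$. Then (3) gives $\Delta_1\le CD_0^2$. If $\Delta_k=0$, then $x^{k+1}=x^k$ by (6), so such indices contribute nothing to (16). In particular, we may assume $\Delta_1>0$.

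Fix $N\ge1$, and put

$$R=\max\{D_1,\dots,D_N,\sqrt{\Delta_1}\},\qquad\lambda=1-\frac1{4K}.$$

For $i\ge0$, let $\Delta=\lambda^i\Delta_1$ and $\Lambda=R^2/\Delta\ge1$. The indices $k\in[1,N]$ with $\lambda\Delta<\Delta_k\le\Delta$ form an interval $[u,v]$, if there are any. For $u+m\le k<v$,

$$\Delta_{k+1}\ge\tfrac34\Delta,\qquad K(F_{k-m}-F_{k+1})\le\tfrac14\Delta.$$

By (9), $y$ has margin $\Delta/2$ on $[u+m,v]$.

By Lemma 3.5, the longest initial part of $[u+m,v]$ without a $y$-record has at most $C\Lambda^{1-\nu}$ indices. From the first record on, $D_k$ decreases up to index $v$, by Lemma 3.3(i). Hence at most $C\Lambda^{1-\nu}$ indices $k\in[u,v]$ satisfy $D_{k+1}>D_k$. Since $D_{k+1}-D_k\le s_{k+1}$ and $\sum_{k=u}^vs_{k+1}^2\le K\Delta$, the Cauchy–Schwarz inequality gives

$$\sum_{k=u}^v(D_{k+1}-D_k)_+\le C\sqrt{\Lambda^{1-\nu}\Delta}=CR^{1-\nu}(\lambda^i\Delta_1)^{\nu/2}.$$

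Summing over $i$, we obtain

$$\sum_{k=1}^N(D_{k+1}-D_k)_+\le CR^{1-\nu}D_0^\nu.\tag{18}$$

In particular $R\le CD_0+CR^{1-\nu}D_0^\nu$, and Young's inequality gives $R\le CD_0$. Insert this in (18) and let $N\to\infty$. The total decrease of $D_k$ exceeds its total increase by at most $D_0$, so the first bound in (16) follows.

That bound gives $\sum_k|p_k(y)|\le CD_0^2$. Summing (9) over $k\ge m+1$, we find

$$\sum_{k\ge m+2}\Delta_k\le(1+mB)\sum_k|p_k(y)|+K(m+1)\Delta_1\le CD_0^2.$$

Each of the terms $\Delta_1,\dots,\Delta_{m+1}$ is at most $\Delta_1$, which proves the second bound.

Since $\Delta_k$ is nonincreasing and summable, we obtain (17) and $k\Delta_k\to0$. By weak lower semicontinuity of $F$, every weak sequential cluster point lies in $S$. By (16), $\|x^k-y\|$ converges for every $y\in S$. Lemma 2.2 completes the proof. □

**Corollary 3.1** *Under Assumption 3.1, the conclusions of Theorem 3.1 hold for Algorithm 1 with any $q\in[0,1]$ and any finite $\omega_{\max}$. In particular, they hold for AMIGls and AMIPGMls, for all $\theta\in[0,1)$ and $\sigma\in(0,1-\theta)$.*

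**Remark 3.1** The safeguards do not force the coefficients below one, even on average. Take $f(x)=x^2/2$, $h=0$, $m=1$ and any constant $\omega_k=\omega>0$. With $\gamma_0=3/2$ and $\gamma_k=3\omega+3/2$ for $k\ge1$, the sequence $x^k=(-1/2)^k$ is a run of Algorithm 1 for $\theta=2\omega/(2\omega+1)$ and small $\sigma$.

**Remark 3.2** The formulas in [17] contain a guard $\varepsilon$ against division by zero, set there to $10^{-12}$. A fixed $\varepsilon>0$ suppresses the inertia once the stationarity measure is far below $\varepsilon$, and the argument of [1] applies from then on. This gives no control of the earlier iterations. The bounds (16) and (17) hold from the first iteration and are uniform in $\varepsilon\ge0$.

## 4 Increasing Weights and Divergence Analysis

We now let $m\ge2$, $q>1$ and $h=0$. For a scalar or vector sequence $d=(d_k)$, define

$$(Td)_k=\omega_k\sum_{j=1}^mq^{j-1}d_{k+1-j}-d_{k+1}.$$

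Applied to the displacements, the update of Algorithm 1 reads $\gamma_k\nabla f(x^k)=(Td)_k$. We first show that periodic parameters allow the average velocity and the gradient to be prescribed independently.

**Lemma 4.1** *There are $m$-periodic real sequences $\omega_k>0$, $\gamma_k>0$, $\alpha_k$ and $\eta_k$ such that:*

(i) $\omega_k(q^{m-1}-q^{m-2})<1+\omega_k$ *for all $k$;*

(ii) $T\alpha=0$*, and $\alpha$ has mean one;*

(iii) $(T\eta)_k=\gamma_k$ *for all $k$, and $\eta$ has mean zero.*

*Proof* Let $Q=q^m-1>0$ and $r\in(0,1)$. Put $\pi_k=-r$ if $m\mid k$, and $\pi_k=1$ otherwise. Define

$$\omega_k=\frac{q-\pi_{k+1}/\pi_k}{Q}>0,\qquad\gamma_k=\begin{cases}r(m-1),&m\mid k+1,\\1,&\text{otherwise.}\end{cases}$$

As $r\to1$, each $\omega_k$ tends to one of the positive numbers $(q\pm1)/Q$. Since $(q+1)(q^{m-1}-q^{m-2})=q^m-q^{m-2}\le Q$, we can fix $r$ close to one so that (i) holds.

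For an $m$-periodic sequence $U$, set $d_{k+1}=(qU_k-U_{k+1})/Q$. The sum $\sum_{j=1}^mq^{j-1}d_{k+1-j}$ telescopes to $U_k$, and therefore

$$(Td)_k=\frac{\pi_{k+1}}Q\Big(\frac{U_{k+1}}{\pi_{k+1}}-\frac{U_k}{\pi_k}\Big).$$

The choice $U=\pi$ gives $Td=0$, and this $d$ has mean $(q-1)(m-1-r)/(mQ)>0$. Dividing by the mean gives $\alpha$.

The numbers $\gamma_k/\pi_{k+1}$ sum to zero over a period. So there is a periodic $U$ with $U_{k+1}/\pi_{k+1}-U_k/\pi_k=Q\gamma_k/\pi_{k+1}$, and the corresponding $d$ satisfies $(Td)_k=\gamma_k$. Subtracting a multiple of $\alpha$ gives $\eta$. □

We next prescribe a trajectory and recover the function by interpolation, an approach used for heavy-ball cycles in [9]. One component of the trajectory follows an unbounded curve along which a convex quadratic decreases. The other uses a new orthogonal direction at every step, which creates room in the interpolation inequalities.

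**Theorem 4.1** *Let $m\ge2$, $q>1$ and $\delta\in(0,1)$. There is a convex function $f$ with Lipschitz gradient on a separable Hilbert space, attaining its minimum, with the following property. For $h=0$ and suitable $\omega_{\max},\theta,\sigma,\gamma_{\min},\gamma_{\max}$, Algorithm 1 has a run with $m$-periodic $\omega_k$ and $\gamma_k$ such that*

$$f(x^k)-\min f\asymp k^{-\delta},\qquad\|x^k\|\asymp k^{(1-\delta)/2}.$$

*Proof* We work in $\mathcal H=L^2(0,1)\oplus\ell^2$ and use the sequences of Lemma 4.1.

*Step 1: the trajectory.* On $L^2(0,1)$, let $\Phi(y)=\frac12\int_0^1u\,y(u)^2\,du$. Fix a smooth function $\psi\ne0$ supported in $[1/2,1]$. For $t\ge1$, define

$$X(t)(u)=t^{1-\delta/2}\psi(tu),\qquad V(t)=X'(t),\qquad W(t)=\nabla\Phi(X(t)).$$

All three are supported in $[1/(2t),1/t]$. Both $V(t)$ and $W(t)$ have the form $u\mapsto t^{-\delta/2}\chi(tu)$ with a fixed smooth $\chi$. Put $\ell(t)=t^{-(1+\delta)/2}$. A change of variables gives constants $c_0,c_1,c_2>0$ such that

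$$\Phi(X(t))=c_0t^{-\delta},\qquad\|W(t)\|=c_1\ell(t),\qquad\|X(t)\|=c_2t\ell(t),$$

$$\|V(t)\|=O(\ell(t)),\qquad\|V'(t)\|+\|W'(t)\|=O(\ell(t)/t).\tag{19}$$

Let $t_k=k+k_0$, and write $X_k,V_k,W_k,\ell_k$ for the values at $t_k$. By Lemma 4.1(i), we can fix $k_0\ge2m$ and $\kappa\in(0,1)$ such that

$$\omega_k(q^{m-1}-q^{m-2})\,\ell_{k-m}^2\le(1+\omega_k-\kappa)\,\ell_k^2\qquad(k\ge0).\tag{20}$$

Since $\alpha-1$ and $\eta$ have mean zero, there are periodic sequences with $\hat\alpha_k-\hat\alpha_{k-1}=\alpha_k-1$ and $\hat\eta_k-\hat\eta_{k-1}=\eta_k$. Let $(\mathbf e_k)_{k\ge0}$ be the standard basis of $\ell^2$, and let $A>0$ be a large number. For $k\ge0$, define

$$y^k=X_k+\hat\alpha_kV_k+\hat\eta_kW_k,\qquad x^k=(y^k,A\ell_k\mathbf e_k),\qquad f_k=\Phi(X_k).$$

As usual, $x^k=x^0$ for $k<0$. Let $d$ be the sequence of displacements of $\{x^k\}$, and put $g^k=(Td)_k/\gamma_k$. We add one more index $*$, for which $x^*,y^*,g^*,X_*,W_*,f_*$ and $\ell_*$ are all zero. Below, $C$ and the $O$-constants are independent of $A$, $j$ and $k$.

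*Step 2: the first component.* For $k\ge m$ and $k+1-m\le i\le k+1$, (19) gives

$$y^i-y^{i-1}=\alpha_iV_k+\eta_iW_k+O(\ell_k/t_k).$$

By Lemma 4.1(ii) and (iii), the first component of $g^k$ is $W_k+r^k$ with $\|r^k\|\le C\ell_k/t_k$. After enlarging $C$, this also holds for $0\le k<m$.

The functions $W_k$ and $r^k$ are supported in $[1/(4t_k),2/t_k]$. Hence they are orthogonal to $X_j$ and $y^j$ unless $t_k/4\le t_j\le4t_k$. In that range, $\|y^j\|\le Ct_k\ell_k$ and $\|y^j-X_j\|\le C\ell_k$. Therefore, for all $j$ including $*$,

$$\langle W_k+r^k,y^j-y^k\rangle=\langle W_k,X_j-X_k\rangle+O(\ell_k^2).\tag{21}$$

*Step 3: the second component.* The second component of $\gamma_kg^k$ has the form $A\sum_ic_{k,i}\ell_i\mathbf e_i$. Here $c_{0,0}=1$, and $c_{k,k}=1+\omega_k$ for $k\ge1$. The only other positive coefficients are

$$c_{k,k-l}=\omega_k(q^l-q^{l-1}),\qquad1\le l<\min\{k,m\}.$$

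For $j\ne k$, the inner product of this component with $A\ell_k\mathbf e_k-A\ell_j\mathbf e_j$ is, by (20),

$$A^2\big(c_{k,k}\ell_k^2-c_{k,j}\ell_j^2\big)\ge\kappa A^2\ell_k^2.\tag{22}$$

For $j=*$, the terms containing $\ell_j$ are absent.

*Step 4: interpolation.* Since $u\ge u^2$ on $(0,1)$,

$$f_j-f_k-\langle W_k,X_j-X_k\rangle=\Phi(X_j-X_k)\ge\tfrac12\|W_j-W_k\|^2\ge\tfrac{c_1^2}2(\ell_j-\ell_k)^2.$$

Combining this with (21) and (22), we obtain for large $A$ and all $j\ne k$ that

$$f_j-f_k-\langle g^k,x^j-x^k\rangle\ge\tfrac{c_1^2}2(\ell_j-\ell_k)^2+\ell_k^2\ge\frac{\ell_j^2+\ell_k^2}{C}.$$

This also holds for $k=*$, because $f_j\ge\frac12\|W_j\|^2$. On the other hand, $\|g^k\|\le C_A\ell_k$ for a constant $C_A$ depending on $A$. So Lemma 2.3 applies for some $L$. It gives a convex $f$ with Lipschitz gradient such that $f(x^k)=f_k$ and $\nabla f(x^k)=g^k$. The index $*$ shows that $\min f=f(0)=0$.

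*Step 5: the safeguards.* By the definition of $g^k$, we have $\gamma_k\nabla f(x^k)=\xi^k-d^{k+1}$, which is the update of Algorithm 1. The second components of $\xi^k$ and $d^{k+1}$ have nonpositive inner product, and their first components are $O(\ell_k)$. Thus, if $A$ was chosen large enough,

$$\|\gamma_kg^k\|^2-\|\xi^k\|^2=\|d^{k+1}\|^2-2\langle\xi^k,d^{k+1}\rangle\ge(A^2-C)\ell_k^2\ge\ell_k^2.$$

Together with $\|g^k\|\le C_A\ell_k$, this gives (4) for some $\theta<1$. Moreover,

$$f_k-f_{k+1}=c_0\big(t_k^{-\delta}-t_{k+1}^{-\delta}\big)\ge\ell_k^2/C,$$

so (5) holds for all small $\sigma>0$. Finally, $f_k=c_0t_k^{-\delta}$ and $\|x^k\|\asymp t_k\ell_k=t_k^{(1-\delta)/2}$. □

Sufficient decrease always forces $\|x^k\|=O(\sqrt k)$, so these growth exponents come arbitrarily close to the largest possible one. The example also has a finite-dimensional consequence. The span of $x^0,\dots,x^N$ contains $g^0,\dots,g^{N-1}$, so restricting $f$ to it reproduces the first $N$ iterations with the same constants. Hence, for $q>1$, no bound of the form (17) holds uniformly in the dimension.

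Corollary 3.1 and Theorem 4.1 together give the threshold.

**Corollary 4.1** *Fix $m\ge2$ and $q\ge0$. Consider all runs of Algorithm 1, over all choices of the other parameters and all problems satisfying Assumption 3.1. The following statements are equivalent:*

(i) $q\le1$;

(ii) *every run is bounded;*

(iii) *every run converges weakly to a minimizer;*

(iv) *every run satisfies $F_k-F^*=O(1/k)$.*

## 5 Conclusion

On convex problems, sufficient decrease can replace the usual stability condition on the inertial coefficients, provided that older displacements never receive more weight than newer ones. This gives weak convergence and a dimension-free rate for AMIGls and AMIPGMls with any finite cap on the inertia. For geometric weights, the condition $q\le1$ is exact.

The results have two limitations. The constant in Theorem 3.1 has not been optimized and is very large when $\sigma$ is small. The counterexample uses prescribed periodic parameters that pass both safeguards, with $\theta$ depending on $m$, $q$ and $\delta$. We do not claim that the particular adaptive formulas of [17] generate it.
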